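\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TF}{\mathtt{TF}}
\newcommand{\Alg}{\mathtt{Alg}^*}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Regret of Pre-trained Transformers for Sequential Decision Making:\\ $\log\log T$ Rounds of Data Collection Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transformers pre-trained to predict the optimal action in sequential decision-making problems without state transitions, the setting of \citet{wang2024}. Their regret bound assumes that the trained model is nearly Bayes-optimal and explores at every history. Their generalization bound leaves the shift between training and test histories uncontrolled. We prove a regret bound with no exploration condition and no shift term, and we show that it is optimal. With $M$ rounds of data collection, $n$ sequences per round, and a class of $N$ models containing the Bayes-optimal predictor, the minimax Bayesian regret is
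\[
D^{1-\alpha_M}T^{\alpha_M}+T\min\Big\{1,\frac{\log N}{n}\Big\},\qquad \alpha_M=\frac1{2-2^{1-M}},
\]
up to factors polynomial in $M$ and $\log(nT)$. Here $D$ measures the complexity of the decision problem, and the lower bound requires that the prior and the class are not too small. Thus offline pre-training can force linear regret, two rounds give $T^{2/3}$, three give $T^{4/7}$, and $(1+o(1))\log_2\log_2T$ rounds are necessary and sufficient for $\widetilde O(\sqrt T)$ regret from polynomially many sequences. Cross-entropy training on block-masked histories attains the rate. The lower bound applies to every training method, even if the deployed policy adapts at every step.
\end{abstract}

\section{Introduction}

A transformer can be turned into a learning algorithm by supervised pre-training. One simulates many environments and trains the model to predict the optimal action from the history \citep{lee2023,lin2023}. \citet{wang2024} develop this approach for bandits, dynamic pricing and the newsvendor problem. They observe that the deployed model generates its own histories, which may be out of distribution (OOD). Their remedy is to alternate between fitting the model and collecting new sequences with it.

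They support this remedy with two results. Their Proposition 3.2 bounds the test loss, up to Wasserstein distances between the training histories and those of the final model. Their Proposition 4.4 gives, for a prior on $k$ environments and up to logarithms of $T$,
\begin{equation}\label{eq:source}
\Reg=O\Big(\Delta_{\text{Exploit}}\,T+\frac{\log k}{\Delta_{\text{Explore}}}\Big).
\end{equation}
This requires two conditions at every history. The model must lose at most $\Delta_{\text{Exploit}}$ against the Bayes-optimal predictor, and its action must separate every two environments by a KL divergence of at least $\Delta_{\text{Explore}}$. Neither condition is derived from the training procedure, and the Wasserstein distances are not bounded.

The closest later result we know is due to \citet{poddar2026}. They obtain the regret of posterior sampling plus a term linear in the learner's error on its own histories. Their procedure lengthens the context by one episode per iteration, which amounts to $T$ iterations here. At the other extreme, \citet{lin2023} use one offline dataset and pay $T^2\sqrt{\mathcal R\log N/n}$, where the distribution ratio $\mathcal R$ can be exponential in $T$. Each iteration requires new rollouts and a new fit. We determine how much regret can be removed with a given number of iterations.

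Our results are as follows.

- The pre-training procedure (Section~\ref{sec:train}): We divide the horizon into $M$ blocks, hide the current block's feedback from the model, and fit one block per round. The resulting generalization bound has no Wasserstein term and no distribution ratio.

- The trained model as a decision maker (Section~\ref{sec:alg}): We prove the upper bound in the abstract for finite and infinite priors, allowing approximation and optimization errors. About $\log_2\log_2T$ rounds of $\sqrt T\log N$ sequences give $\widetilde O(\sqrt{DT})$ regret. Under the exploration condition of \eqref{eq:source}, we recover its second term without logarithms of $T$ and replace $\Delta_{\text{Exploit}}$ by an explicit training error. We also bound the regret of the last iterate of the mixed training algorithm of \citet{wang2024}, run with our mask.

- Optimality (Section~\ref{sec:lower}): No training method improves either term by more than factors polynomial in $M$ and $\log(nT)$. The exponent $\alpha_M$ is familiar from batched bandits \citep{perchet2016,gao2019}, where the \emph{deployed} policy has only $M$ batches. Those lower bounds do not apply here, because the deployed policy is unrestricted. We give a construction in which limiting the rounds of \emph{pre-training} forces the same exponent.

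Appendix~\ref{app:related} discusses further literature and the origins of the tools we use.

\section{Problem Setup}

At time $t=1,\dots,T$, an agent sees a context $X_t$, takes an action $a_t\in\mathcal A$, and observes $o_t$, which includes the reward. The history is $H_t=(X_1,a_1,o_1,\dots,X_t)$. A \emph{decision function} $f$ maps each history to a distribution on $\mathcal A$. We take $\mathcal A$ finite. Its size enters none of our bounds, so a continuous action set may be replaced by a fine grid.

\subsection{Environment and performance metrics}

An environment $\gamma\in\Gamma$ is drawn from a prior $\mathcal P$. Given $\gamma$, the contexts are i.i.d.\ with law $\PP_\gamma$, and $o_t$ is drawn from $\PP_\gamma(\cdot|X_t,a_t)$ independently of the rest of the past. All spaces are standard Borel. These laws have jointly measurable densities with respect to measures that do not depend on $\gamma$.

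The mean reward is $r_\gamma(x,a)\in[0,1]$. Let $a^*_\gamma(x)$ be its maximizer, with ties broken by a fixed rule, and put $a_t^*=a_\gamma^*(X_t)$. The regret and the Bayesian regret are
\[
\Reg(f;\gamma)=\E\sum_{t=1}^T\big[r_\gamma(X_t,a_t^*)-r_\gamma(X_t,a_t)\big],\qquad
\Reg(f)=\E_{\gamma\sim\mathcal P}\,\Reg(f;\gamma).
\]
An expectation in front of $\Reg$ is over pre-training. We write $\E_f$ for expectation when $\gamma\sim\mathcal P$ and $f$ chooses the actions. The squared Hellinger distance is $h^2(P,Q)=1-\int\sqrt{\mathrm dP\,\mathrm dQ}$.

\subsection{Supervised pre-training}

The model class is $\{\TF_\theta:\theta\in\Theta\}$ with $|\Theta|\le N$. For a transformer with finite-precision weights, $\log_2N$ is the number of stored bits. We train with the cross-entropy loss. Its Bayes-optimal predictor is
\[
\Alg(a|H_t)=\PP(a_t^*=a\mid H_t),
\]
which does not depend on the decision function that produced $H_t$.

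Let $\eps_{\rm app}$ be such that some $\theta^\circ\in\Theta$ satisfies
\[
\E_f\,\mathrm{KL}\big(\Alg(\cdot|H_t)\,\|\,\TF_{\theta^\circ}(\cdot|H_t)\big)\le\eps_{\rm app}\quad\text{for all $f$ and all $t\le T$.}
\]
Let $\eps_{\rm opt}$ be the accuracy to which we minimize an average empirical loss. Throughout,
\begin{equation}\label{eq:eps}
\eps=\frac{\log N}{n}+\frac{\eps_{\rm app}+\eps_{\rm opt}}2 .
\end{equation}

For the lower bounds we need a general notion of training. In each round, an \emph{$M$-round learner} uses the data from earlier rounds to choose $n$ collection rules. Each rule is run for at most $T$ steps in a fresh environment from $\mathcal P$. A rule may use its own history and even the optimal-action map $a_\gamma^*(\cdot)$ of its own environment. At the end of the round, the learner receives all histories and optimal-action maps. After $M$ rounds it outputs any decision function, possibly outside the model class. The learner may randomize and has unlimited computation. Algorithm~1 of \citet{wang2024} with $M$ iterations is such a learner.

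\section{Pre-training and Generalization}\label{sec:train}

Partition $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_M$ of lengths $\ell_1,\dots,\ell_M$. Let $G_m$ list the context--action--observation triples in the first $m-1$ blocks. The \emph{masked history} is
\[
\bar H_t=(G_m,X_t),\qquad t\in B_m .
\]
There are no transitions, so $(\bar H_t,a_t^*)$ has the same law as the ordinary history and label at the first step of $B_m$. In particular, this law does not depend on the actions taken in $B_m$. We can therefore train a whole block on its test distribution before deciding how to act in it. Algorithm~\ref{alg:main} does so. It is a blockwise form of the forward training of \citet{ross2010}.

\begin{algorithm}[ht]
\caption{Supervised pre-training on block-masked histories}\label{alg:main}
\begin{algorithmic}[1]
\Require Blocks $B_1,\dots,B_M$, number $n$ of sequences per round
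\For{$m=1,\dots,M$}
\State Sample $n$ fresh environments from $\mathcal P$
\State In each, play $a_t\sim\TF_{\theta_j}(\cdot|\bar H_t)$ on $B_j$ for $j<m$, and any actions on $B_m$
\State Choose $\theta_m\in\Theta$ that minimizes, to within $\eps_{\rm opt}$,
\Statex \qquad\qquad $\displaystyle \hat L_m(\theta)=-\frac1{n\ell_m}\sum_{i=1}^n\sum_{t\in B_m}\log\TF_\theta\big(a_t^{(i)*}\big|\bar H_t^{(i)}\big)$
\EndFor
\State \textbf{Return} $\TF_{\hat\theta}$, where $\TF_{\hat\theta}(\cdot|H_t)=\TF_{\theta_m}(\cdot|\bar H_t)$ for $t\in B_m$
\end{algorithmic}
\end{algorithm}

For fixed trained weights, define the test loss and the error on block $m$ by
\[
L(\TF_{\hat\theta})=-\E_{\TF_{\hat\theta}}\sum_{t=1}^T\log\TF_{\hat\theta}(a_t^*|H_t),\qquad
e_m=\E_{\TF_{\hat\theta}}\,h^2\big(\Alg(\cdot|\bar H_t),\TF_{\theta_m}(\cdot|\bar H_t)\big).
\]
The second quantity is the same for all $t\in B_m$. Both are evaluated on the final model's own histories.

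\begin{proposition}\label{prop:gen}
Algorithm~\ref{alg:main} satisfies $\E e_m\le\eps$ for every $m$. If the cross-entropy loss is bounded by $b$ on the class, then also, with probability at least $1-\delta$,
\[
L(\TF_{\hat\theta})\le\sum_{m=1}^M\ell_m\hat L_m(\theta_m)+bT\sqrt{\frac{\log(MN/\delta)}{2n}} .
\]
\end{proposition}

The sample size here is the number of sequences, since the examples within a sequence share an environment and are dependent. The rest of the paper uses only the first statement, which does not need a bounded loss.

The mask removes the OOD issue, but it makes the model act on old information. The next section bounds the cost of this.

\section{Learned Decision Function as an Algorithm}\label{sec:alg}

We measure the difficulty of the decision problem by two numbers. Neither involves the trained model, and the algorithm uses them at most to set the block lengths.

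\begin{assumption}\label{ass}
There are constants $\I$ and $d$ with the following properties.
\begin{itemize}
\item[(i)] Under any decision function, the mutual information between $\gamma$ and the full sequence is at most $\I$.
\item[(ii)] Fix any context $x$ and any joint law of a pair $(\gamma,\gamma')\in\Gamma^2$. Put $a'=a^*_{\gamma'}(x)$, and let $b$ be a copy of $a'$ that is independent of the pair. Then
\[
\big(\E|r_\gamma(x,a')-r_{\gamma'}(x,a')|\big)^2\le d\;\E\,h^2\big(\PP_\gamma(\cdot|x,b),\PP_{\gamma'}(\cdot|x,b)\big).
\]
\end{itemize}
We write $D=\max\{1,d\I\}$.
\end{assumption}

Part (ii) is a form of the decoupling coefficient of \citet{zhang2022}. It allows environments that are arbitrarily close and actions that reveal nothing.

\begin{example}\label{ex}
Suppose the observed reward has variance at most $\sigma^2$, and put $c=8\sigma^2+2$. One may take (a) $d=c|\mathcal A|$ for any problem; (b) $d=cs$ for linear bandits in dimension $s$; (c) $d=2c$ for pricing with demand linear in the price and arbitrary in the context; (d) $d=2$ for the newsvendor problem with known unit costs and bounded, observed demand. A prior on $k$ environments allows $\I=\log k$.
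\end{example}

Appendix~\ref{app:examples} verifies these values and treats infinite priors.

We use two schedules. For $D\le T$, the \emph{$M$-round schedule} is the grid of \citet{perchet2016}, rescaled by $D$:
\begin{equation}\label{eq:grid}
\omega=(T/D)^{\alpha_M},\qquad \tau_m=D\,\omega^{2-2^{1-m}},\qquad \ell_m=\lceil\tau_m\rceil .
\end{equation}
The \emph{doubling schedule} has $\ell_m=2^{m-1}$ and $\lceil\log_2(T+1)\rceil$ blocks. In both cases we cut the blocks off at time $T$ and discard empty ones. Since $\tau_M=T$, the first schedule has at most $M$ blocks.

\begin{proposition}[Main upper bound]\label{prop:upper}
Let Assumption~\ref{ass} hold with $D\le T$. With the $M$-round schedule, Algorithm~\ref{alg:main} satisfies
\[
\E\,\Reg(\TF_{\hat\theta})\le23\sqrt M\,D^{1-\alpha_M}T^{\alpha_M}+20\,T\eps .
\]
For $T\ge4$ and $M=\lceil\log_2\log_2T\rceil$, the first term is at most $46\sqrt{MDT}$. With the doubling schedule, which does not require knowing $D$,
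\[
\E\,\Reg(\TF_{\hat\theta})\le1+16\sqrt{d\I T}+20\,T\eps .
\]
\end{proposition}

The training error enters linearly. Hence $n=\sqrt T\log N$ suffices for $\widetilde O(\sqrt{DT})$ regret when $\eps_{\rm app}+\eps_{\rm opt}\le T^{-1/2}$.

No exploration condition is needed, for the following reason. Given the information at the start of a block, the next block's posterior sample has the same law as the current one. The current block therefore tests the actions that the next block will want. A small Hellinger error destroys this coverage only on a set of proportionally small probability.

The choice of loss matters. Proposition 4.3 of \citet{wang2024} gives two-environment bandit and pricing problems on which the Bayes-optimal predictor for the squared loss has linear regret. After normalizing the rewards, both problems are covered by Example~\ref{ex}.

When the exploration condition does hold, the same algorithm benefits from it in every environment.

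\begin{proposition}\label{prop:sep}
Let $\mathcal P$ be uniform on $k$ environments, and use the doubling schedule. Suppose that for some $\zeta\in(0,1]$ and $\beta>0$, the trained model almost surely satisfies, for all $\gamma\ne\gamma'$ and all $H_t$,
\begin{equation}\label{eq:sep}
\E\bigg[\Big(\frac{\PP_{\gamma'}(o_t|X_t,a_t)}{\PP_\gamma(o_t|X_t,a_t)}\Big)^{\zeta}\,\bigg|\,H_t,\gamma\bigg]\le e^{-\beta}.
\end{equation}
Then, for every $\gamma$,
\[
\E\,\Reg(\TF_{\hat\theta};\gamma)\le2+\frac{4(1+\log k)}\beta+4kT\eps .
\]
For the Bayesian regret, the last term can be replaced by $4T\eps$.
\end{proposition}

The condition behind \eqref{eq:source} says that the log-likelihood ratio $Y$ has mean at least $\Delta_{\text{Explore}}$ and is sub-Gaussian with variance proxy $C\Delta_{\text{Explore}}$. For $\zeta=\min\{1,1/C\}$, this gives $\E e^{-\zeta Y}\le e^{-\zeta\Delta_{\text{Explore}}/2}$. So it implies \eqref{eq:sep} with $\beta=\zeta\Delta_{\text{Explore}}/2$.

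Algorithm~\ref{alg:main} stores one set of weights per block. The mixed training of \citet{wang2024} keeps a single set and refits it on the latest data. We can analyze that procedure too, once the mask is added.

Fix a decision function $f$, a ratio $\kappa\in[0,1)$ with $\kappa n$ an integer, and any initial $\vartheta_0\in\Theta$. Write $\overline{\TF}_\theta(\cdot|H_t)=\TF_\theta(\cdot|\bar H_t)$. Iteration $m$ draws $\kappa n$ fresh sequences with $f$ and $(1-\kappa)n$ with $\overline{\TF}_{\vartheta_{m-1}}$. It then chooses $\vartheta_m$ to minimize, to within $\eps_{\rm opt}$, the average cross-entropy of these $nT$ masked examples.

\begin{proposition}\label{prop:mixed}
Let Assumption~\ref{ass} hold with $D\le T$, and use the mask of the $M$-round schedule. Every iterate with $m\ge M$ satisfies
\[
\E\,\Reg(\overline{\TF}_{\vartheta_m})\le46\sqrt M\,D^{1-\alpha_M}T^{\alpha_M}+\frac{2\cdot6^M\,T^2\eps}{1-\kappa}.
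\]
\end{proposition}

For $M=\lceil\log_2\log_2T\rceil$ we have $6^M\le6(\log_2T)^3$. A single model thus needs the same number of rounds, with polynomially more data. We assume neither that successive iterates are close nor that the model is Lipschitz.

\section{Lower Bounds and Discussions}\label{sec:lower}

One might expect the exponent $\alpha_M$ to be an artifact of the mask. An unrestricted policy can react to every observation, and exploration during pre-training is free. The next result shows that neither freedom helps in the worst case.

A \emph{$(d,\I,N)$-family} consists of a class of at most $N$ models and a set of priors on common spaces. Each prior must satisfy Assumption~\ref{ass} and have its $\Alg$ in the class. The learner knows the family but not the prior. Put $\Lambda=\log(16MnT)$.

\begin{proposition}[Main lower bound]\label{prop:lower}
Let $M,n,T,d,J$ be positive integers.
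\begin{itemize}
\item[(a)] If $dJ\le T$, there is a $(d,\I,N)$-family with $\I=JM\Lambda$ and $\log N\le J(M+1)(M+2)\Lambda$ in which every $M$-round learner has, for some prior,
\[
\E\,\Reg\ge\tfrac1{32}(dJ)^{1-\alpha_M}T^{\alpha_M}.
\]
\item[(b)] If $J\le Mn$, there is a $\big(1,\log(J+1),(2T)^J\big)$-family in which every $M$-round learner has, for some prior, $\E\,\Reg\ge JT/(8Mn)$.
\end{itemize}
\end{proposition}

In part (a), the actions have $M+1$ hidden coordinates. An action improves with each further leading coordinate that it shares with the optimal action. Playing it reveals the correct value of its first wrong coordinate, so an agent who knows the coordinate system finds the optimum at once.

However, a coordinate can be learned only by comparing sequences in which the earlier coordinates were played correctly. Each round of pre-training therefore uncovers one coordinate, and the last one stays hidden. At test time the agent can settle for a slightly suboptimal action, or play worse actions while it waits for a rare signal that names the optimum. We choose the gaps so that all these options cost the same.

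Let $\mathfrak R$ be the supremum, over $(d,\I,N)$-families, of the minimax expected Bayesian regret of $M$-round learners.

\begin{proposition}[Minimax rate]\label{prop:minimax}
Let $d$ be a positive integer, $M\Lambda\le\I\le T/d$, and $\log N\ge6M\I$. Put
\[
V=(d\I)^{1-\alpha_M}T^{\alpha_M}+T\min\Big\{1,\frac{\log N}n\Big\}.
\]
Then $V/(100M\Lambda)\le\mathfrak R\le23\sqrt M\,V$.
\end{proposition}

To read off the number of rounds, take $d=J=1$ in Proposition~\ref{prop:lower}(a), with $n$ polynomial in $T$ and $M\le\log T$. Then $\I$ and $\log N$ are polylogarithmic in $T$, and the regret is at least $\sqrt T\cdot T^{1/(2^{M+1}-2)}/32$. Regret $\widetilde O(\sqrt T)$ therefore requires $2^M=\Omega(\log T/\log\log T)$, and so
\[
M\ge(1-o(1))\log_2\log_2T .
\]
Proposition~\ref{prop:upper} matches this, including the leading constant.

These lower bounds are worst-case statements. They use a large action set and a learner that samples from the simulator without reading its description. A problem with known structure, such as an ordinary bandit with few arms, can be solved with no pre-training at all.

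\section{Conclusion}

We have determined how the regret of a pre-trained decision maker depends on the number of rounds of data collection and on the number of sequences. Adaptively collected data is necessary in general, and doubly logarithmically many rounds of it are enough. The results concern the cross-entropy loss and, apart from Proposition~\ref{prop:sep}, Bayesian regret. We treat the approximation and optimization errors as parameters and do not bound them for a particular architecture or optimizer. We do not know whether the extra factor of $T$ in Proposition~\ref{prop:mixed} is necessary.

\appendix
\section{Related Works}\label{app:related}

\paragraph{Pre-trained transformers for decision making.}
\citet{lee2023} identify exact prediction of the optimal action with posterior sampling. \citet{lin2023} and \citet{poddar2026} allow inexact prediction. All three cover problems with transitions, which we do not. \citet{wang2025} continue the approach of \citet{wang2024}, in which prediction errors supply the exploration. \citet{cai2024} pre-train a model of outcomes, and their regret bound depends on the square root of its excess loss.

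\paragraph{Imitation learning.}
Training on the learner's own trajectories goes back to \citet{ross2010} and \citet{ross2011}. Forward training uses one round per time step. \citet{foster2024} analyze the logarithmic loss through the Hellinger distance, and \citet{sriraman2026} separate offline from online learning with a noisy expert. Proposition~\ref{prop:lower}(b) uses the missing-mass argument found in \citet{rajaraman2020}.

\paragraph{Sequential decision-making with limited adaptivity.}
The grid \eqref{eq:grid} comes from batched bandits \citep{perchet2016,gao2019}. \citet{karbasi2021} and \citet{karpov2021} study batched versions of Thompson sampling, the latter with $O(\log\log T)$ batches. Our regret analysis builds on the information-ratio and decoupling arguments of \citet{russo2016}, \citet{zhang2022} and \citet{neu2022}. Hiding one layer of a problem per round is an idea from lower bounds for parallel optimization \citep{nemirovski1994,balkanski2018}. Here the hidden layers must also withstand optimal-action labels, and the feedback must be informative enough to satisfy Assumption~\ref{ass}(ii). The second requirement produces the exponent $\alpha_M$.

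\section{Problem Examples}\label{app:examples}

\paragraph{Linear structure.}
Suppose $r_\gamma(x,a)=r_0(x,a)+w_\gamma(x)^\top\phi(x,a)$ with $\phi(x,a)\in\mathbb R^s$. This covers Example~\ref{ex}(a) with indicator features, (b) with $\phi=a$, and (c) with $\phi=(a,a^2)$.

Let $P,Q$ be two observation laws and $R$ the reward. By the Cauchy--Schwarz inequality,
\[
(\E_PR-\E_QR)^2\le2h^2(P,Q)\int(R-\tfrac12)^2\big(\sqrt{\mathrm dP}+\sqrt{\mathrm dQ}\big)^2\le(8\sigma^2+2)\,h^2(P,Q).
\]
In the notation of Assumption~\ref{ass}(ii), put $v=w_\gamma(x)-w_{\gamma'}(x)$ and $\Sigma=\E\,\phi(x,b)\phi(x,b)^\top$. Almost surely $\phi(x,a')$ lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse,
\[
\big(\E|v^\top\phi(x,a')|\big)^2\le\E\big[\phi(x,a')^\top\Sigma^+\phi(x,a')\big]\,\E[v^\top\Sigma v]\le s\,\E\big(r_\gamma(x,b)-r_{\gamma'}(x,b)\big)^2 .
\]
The two displays give $d=(8\sigma^2+2)s$.

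\paragraph{Newsvendor.}
The law of the demand does not depend on the action. After normalization, the reward is a fixed $[0,1]$-valued function of the context, action and demand. So for any $a$ and $b$, the difference $|r_\gamma(x,a)-r_{\gamma'}(x,a)|$ is at most the total variation distance between the observation laws at $b$. That distance is at most $\sqrt2\,h$, which gives $d=2$.

\paragraph{Information.}
For $k$ environments, the mutual information is at most $\log k$. More generally, suppose that every $\gamma$ is within KL divergence $1/T$ per step of one of $k$ reference environments, whatever actions are used. Comparing with the uniform mixture of the reference laws gives $\I=1+\log k$. In particular, $\I=O(p\log T)$ for a linear model with a $p$-dimensional parameter, norm-bounded parameters and features, a fixed context law, and fixed Gaussian noise.

\section{Proofs}

\subsection{Auxiliary lemmas}

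The first lemma is standard; see \citet{foster2021}. The second follows the likelihood argument of \citet{barron1991} and \citet{zhang2006}. The third is close to inequalities of \citet{haussler1997} and \citet{zhang2006}.

\begin{lemma}\label{lem:change}
If $0\le\psi\le1$, then $\sqrt{\E_Q\psi}\le\sqrt{\E_P\psi}+\sqrt2\,h(P,Q)$. Hence $\E_Q\psi\le2\E_P\psi+4h^2(P,Q)$.
\end{lemma}
\begin{proof}
Apply the triangle inequality in $L^2$ to $\sqrt{\psi\,\mathrm dQ}$ and $\sqrt{\psi\,\mathrm dP}$.
\end{proof}

\begin{lemma}\label{lem:mle}
Fix a nonempty set of times $B$. Draw $n$ independent sequences with decision functions $f_1,\dots,f_n$. Let $\tilde\theta$ minimize, to within $\eps_{\rm opt}$, the average cross-entropy of the masked examples at times in $B$. Put
\[
\mathcal E_i(\theta)=\frac1{|B|}\sum_{t\in B}\E_{f_i}h^2\big(\Alg(\cdot|\bar H_t),\TF_\theta(\cdot|\bar H_t)\big).
\]
Then $\E\,\frac1n\sum_i\mathcal E_i(\tilde\theta)\le\eps$.
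\end{lemma}
\begin{proof}
Let
\[
U_i(\theta)=\frac1{|B|}\sum_{t\in B}\log\frac{\Alg(a_t^{(i)*}|\bar H_t^{(i)})}{\TF_\theta(a_t^{(i)*}|\bar H_t^{(i)})}.
\]
Given $\bar H_t$, the label has law $\Alg(\cdot|\bar H_t)$. Convexity of the exponential therefore gives $\E e^{-U_i(\theta)/2}\le1-\mathcal E_i(\theta)\le e^{-\mathcal E_i(\theta)}$. By independence of the sequences,
\[
S=\sum_{\theta\in\Theta}\exp\Big(\sum_i\big[\mathcal E_i(\theta)-U_i(\theta)/2\big]\Big)
\]
has mean at most $N$. Moreover,
\[
\sum_i\mathcal E_i(\tilde\theta)\le\log S+\frac12\sum_iU_i(\tilde\theta)\le\log S+\frac12\sum_iU_i(\theta^\circ)+\frac{n\eps_{\rm opt}}2 .
\]
Take expectations, and use $\E\log S\le\log N$ and $\E U_i(\theta^\circ)\le\eps_{\rm app}$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\gamma\sim\nu$, let $Z\sim Q_\gamma^{\otimes\ell}$ given $\gamma$, and let $\gamma''$ be a conditionally independent copy of $\gamma$ given $Z$. Put $\rho=1-h^2(Q_\gamma,Q_{\gamma''})$. Then $\E[-\log\rho]\le I(\gamma;Z)/\ell$.
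\end{lemma}
\begin{proof}
We may assume $I(\gamma;Z)<\infty$. Let $\bar Q$ be the law of $Z$, and let $F$ be the density of $(\gamma,Z)$ with respect to $\nu\otimes\bar Q$. The triple $(\gamma,\gamma'',Z)$ has density $F(\gamma,z)F(\gamma'',z)$ with respect to $\nu\otimes\nu\otimes\bar Q$. For almost every pair,
\[
\int\sqrt{F(\gamma,z)F(\gamma'',z)}\,\bar Q(\mathrm dz)=\rho^\ell .
\]
Thus $\rho>0$ almost surely, and $W=\rho^{-\ell}\big(F(\gamma,Z)F(\gamma'',Z)\big)^{-1/2}$ has $\E W\le1$. By Jensen's inequality, $\E\log W\le0$. The claim follows because $\log F(\gamma,Z)$ and $\log F(\gamma'',Z)$ both have mean $I(\gamma;Z)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gen}}

Condition on the first $m-1$ rounds. For $t\in B_m$, the law of $(\bar H_t,a_t^*)$ depends only on $\theta_1,\dots,\theta_{m-1}$. It is therefore the same in round $m$ and at test time. Lemma~\ref{lem:mle} with $B=B_m$ gives $\E e_m\le\eps$.

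For fixed $\theta$, the loss $\hat L_m(\theta)$ is an average of $n$ independent variables in $[0,b]$. Apply Hoeffding's inequality with a union bound over $\theta$ and $m$, and sum with weights $\ell_m$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Fix the trained weights. Let $Z_m$ list the triples in block $m$, and put $I_m=I(\gamma;Z_m|G_m)$. The chain rule gives $\sum_mI_m\le\I$. We claim that the expected regret at each time in block $m\ge2$ is at most
\begin{equation}\label{eq:block}
\sqrt{128\,d\,I_{m-1}/\ell_{m-1}}+16e_{m-1}+4e_m .
\end{equation}
Write $G=G_{m-1}$ and $Z=Z_{m-1}$, and let $X$ be the context at the given time. Define
\[
p=\Alg(\cdot|G,Z,X),\quad q=\TF_{\theta_m}(\cdot|G,Z,X),\quad p^-=\Alg(\cdot|G,X),\quad q^-=\TF_{\theta_{m-1}}(\cdot|G,X).
\]
Given $\gamma$, the context $X$ is independent of $(G,Z)$. So $\E h^2(p,q)=e_m$ and $\E h^2(p^-,q^-)=e_{m-1}$. Also, $p^-$ is the law of $a_\gamma^*(X)$ given $(G,X)$.

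\emph{Step 1: passing to a posterior sample.}
Let $\gamma'$ be a conditionally independent copy of $\gamma$ given $(G,Z,X)$. Put $a'=a^*_{\gamma'}(X)$ and $\delta=r_{\gamma'}(X,a')-r_\gamma(X,a')$. The pairs $(\gamma',X)$ and $(\gamma,X)$ have the same law, so the expected regret of an action drawn from $p$ is $\E\delta$.

Apply Lemma~\ref{lem:change} to $p$ and $q$, with $\psi(a)$ the expected regret of $a$ given $(G,Z,X)$. It shows that the expected regret of an action drawn from $q$ is at most $2\E\delta+4e_m$.

\emph{Step 2: coverage by the previous block.}
Let $S=\{a:q^-(a)\ge p^-(a)/4\}$. Outside $S$ we have $(\sqrt{p^-}-\sqrt{q^-})^2\ge p^-/4$, so $p^-(S^c)\le8h^2(p^-,q^-)$. Given $(G,X)$, the action $a'$ has law $p^-$. Hence $\PP(a'\notin S)\le8e_{m-1}$.

Put
\[
h_b^2(\gamma,\gamma')=h^2\big(\PP_\gamma(\cdot|X,b),\PP_{\gamma'}(\cdot|X,b)\big),\qquad g(\gamma,\gamma')=\sum_bq^-(b)\,h_b^2(\gamma,\gamma').
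\]
Apply Assumption~\ref{ass}(ii) to the law of $(\gamma,\gamma')$ given $(G,X)$ and $a'\in S$. Multiplying by $p^-(S)^2$ gives
\begin{align*}
\big(\E[\,|\delta|\mathbf 1\{a'\in S\}\mid G,X]\big)^2
&\le d\,\E\Big[\mathbf 1\{a'\in S\}\sum_{b\in S}p^-(b)h_b^2(\gamma,\gamma')\,\Big|\,G,X\Big]\\
&\le4d\,\E[g(\gamma,\gamma')\mid G,X].
\end{align*}
This also holds trivially when $p^-(S)=0$. Since $|\delta|\le1$, we obtain
\[
\E\delta\le8e_{m-1}+\sqrt{4d\,\E g(\gamma,\gamma')} .
\]

\emph{Step 3: information gained in the previous block.}
Draw $\gamma''$ from the posterior given $(G,Z)$ alone, conditionally independently of $(\gamma,\gamma',X)$. The function $\sqrt g$ is an $L^2$ distance. The tuples $(\gamma,\gamma'',G,X)$ and $(\gamma',\gamma'',G,X)$ have the same law. Therefore
\[
\E g(\gamma,\gamma')\le2\E g(\gamma,\gamma'')+2\E g(\gamma',\gamma'')=4\E g(\gamma,\gamma'').
\]

Given $(\gamma,G)$, the triples in $Z$ are i.i.d.\ with law
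\[
Q_\gamma(x,b,o)=\PP_\gamma(x)\,\TF_{\theta_{m-1}}(b|G,x)\,\PP_\gamma(o|x,b).
\]
Let $g_x\in[0,1]$ denote $g(\gamma,\gamma'')$ evaluated at context $x$. By the Cauchy--Schwarz inequality,
\[
\rho:=1-h^2(Q_\gamma,Q_{\gamma''})=\int(1-g_x)\sqrt{\mathrm d\PP_\gamma\,\mathrm d\PP_{\gamma''}}\le\Big(1-\int g_x\,\mathrm d\PP_\gamma\Big)^{1/2}.
\]
So $\int g_x\,\mathrm d\PP_\gamma\le1-\rho^2\le-2\log\rho$. Given $(\gamma,\gamma'',G)$, the context $X$ has law $\PP_\gamma$. Lemma~\ref{lem:info}, applied conditionally on $G$, now gives $\E g(\gamma,\gamma'')\le2I_{m-1}/\ell_{m-1}$. Together, Steps 1--3 prove \eqref{eq:block}.

\emph{Step 4: summing over the blocks.}
The first block costs at most $\ell_1$. By \eqref{eq:block}, the Cauchy--Schwarz inequality and Proposition~\ref{prop:gen},
\[
\E\,\Reg(\TF_{\hat\theta})\le\ell_1+\Big(128\,d\I\sum_{m\ge2}\frac{\ell_m^2}{\ell_{m-1}}\Big)^{1/2}+20T\eps .
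\]
For the doubling schedule, $\ell_1=1$ and the sum is at most $2T$. This gives the stated bound.

For the $M$-round schedule, $\tau_1=D\omega$ and $\tau_m^2=D\omega^2\tau_{m-1}$. We always have $\ell_m\le2\tau_m$, and $\ell_{m-1}\ge\tau_{m-1}$ whenever block $m$ is nonempty. The first two terms are therefore at most
\[
\big(2+\sqrt{512(M-1)}\big)D\omega\le\sqrt{516M}\,D\omega\le23\sqrt M\,D^{1-\alpha_M}T^{\alpha_M}.
\]
Finally, $\alpha_M-\frac12=1/(2^{M+1}-2)\le2^{-M}$. Hence $(T/D)^{\alpha_M-1/2}\le2$ when $2^M\ge\log_2T$. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

Fix $\gamma$ and the trained weights. Under the doubling schedule, $\bar H_t$ contains at least $(t-1)/2$ triples. Let $Y_{\gamma'}$ be its likelihood under $\gamma'$ divided by its likelihood under $\gamma$. The posterior mass of $\gamma'$ is at most $\min\{1,Y_{\gamma'}\}\le Y_{\gamma'}^\zeta$.

Under $\gamma$, each context factor of $Y_{\gamma'}^\zeta$ has conditional mean at most one, by Jensen's inequality. For $\gamma'\ne\gamma$, each observation factor has conditional mean at most $e^{-\beta}$. So the expected posterior mass outside $\gamma$ is at most $\min\{1,ke^{-\beta(t-1)/2}\}$.

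This also bounds the expected regret of an action drawn from $\Alg(\cdot|\bar H_t)$. Lemma~\ref{lem:change} gives
\[
\Reg(\TF_{\hat\theta};\gamma)\le2\sum_{t=1}^T\min\{1,ke^{-\beta(t-1)/2}\}+4\sum_m\ell_me_m(\gamma),
\]
where $e_m(\gamma)$ is the error $e_m$ conditional on $\gamma$. By comparison with an integral, the first sum is at most $1+2(1+\log k)/\beta$. The average of $e_m(\gamma)$ over $\gamma$ is $e_m$, so $e_m(\gamma)\le ke_m$. Both claims now follow from Proposition~\ref{prop:gen}. \qed

\subsection{Proof of Proposition \ref{prop:mixed}}

Put $\eta=T\eps/(1-\kappa)$. Apply Lemma~\ref{lem:mle} with $B=\{1,\dots,T\}$, conditionally on the earlier iterations, and drop the terms generated by $f$. For every $m\ge1$ this gives
\begin{equation}\label{eq:eta}
\E\sum_{t=1}^T\E_{\overline{\TF}_{\vartheta_{m-1}}}h^2\big(\Alg(\cdot|\bar H_t),\TF_{\vartheta_m}(\cdot|\bar H_t)\big)\le\eta .
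\end{equation}

Let $P_j^m$ be the joint law of $\gamma$ and the first $j$ blocks under $\overline{\TF}_{\vartheta_m}$. Let $P_j^*$ be the corresponding law when actions are drawn from $\Alg(\cdot|\bar H_t)$. Let $\psi(\gamma,G_j)\in[0,1]$ be the squared Hellinger distance between the two conditional laws of block $j$. These are product laws, and $h^2$ is subadditive over products. So \eqref{eq:eta} implies $\E\,\E_{P_{j-1}^{m-1}}\psi\le\eta$.

The triangle inequality and Lemma~\ref{lem:change} give
\begin{align*}
h(P_j^m,P_j^*)&\le h(P_{j-1}^m,P_{j-1}^*)+\big(\E_{P_{j-1}^*}\psi\big)^{1/2}\\
&\le h(P_{j-1}^m,P_{j-1}^*)+\sqrt2\,h(P_{j-1}^{m-1},P_{j-1}^*)+\big(\E_{P_{j-1}^{m-1}}\psi\big)^{1/2}.
\end{align*}
Put $x_{m,j}=(\E h^2(P_j^m,P_j^*))^{1/2}$. Then $x_{m,0}=0$, and Minkowski's inequality yields
\[
x_{m,j}\le x_{m,j-1}+\sqrt2\,x_{m-1,j-1}+\sqrt\eta .
\]
By induction on $j$, we have $x_{m,j}\le\big((1+\sqrt2)^j-1\big)\sqrt{\eta/2}$ whenever $m\ge j$. For $m\ge M$, the laws of the full sequences thus satisfy $\E h^2\le6^M\eta/2$.

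The proof of Proposition~\ref{prop:upper}, with all errors zero, bounds the regret of the masked $\Alg$ by $23\sqrt M D^{1-\alpha_M}T^{\alpha_M}$. To finish, apply Lemma~\ref{lem:change} to the sum of the reward gaps divided by $T$. \qed

\subsection{Proof of Proposition \ref{prop:lower}(a)}

We first treat a single context. Training sequences have length at most $T$, and the test horizon is an integer $T'$ with $d\le T'\le T$. Put
\[
\omega=(T'/d)^{\alpha_M},\qquad R=d\omega .
\]
We show that every $M$-round learner has expected regret at least $R/8$, on average over a random prior.

\emph{Step 1: construction.}
Choose a prime $K$ with $8MnT\le K\le16MnT$, and let $\mathcal A=\mathbb F_K^{M+1}$. The \emph{secret} is a list of affine maps
\[
y_i(a)=u_i(a)+c_i,\qquad i=0,\dots,M.
\]
Here $(u_0,\dots,u_M)$ is a uniformly random basis of the dual space, and the $c_i$ are independent and uniform in $\mathbb F_K$. Each secret defines one prior. Under it, the environment is identified with a uniformly random point $\gamma$ of the hyperplane $\Gamma=\{y_0=0\}$.

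The \emph{level} of an action is $\lambda(a,\gamma)=\min\{i:y_i(a)\ne y_i(\gamma)\}$, with $\lambda(\gamma,\gamma)=M+1$. Define the gaps
\[
\Delta_0=1,\qquad\Delta_j=\omega^{-(1-2^{1-j})}\quad(1\le j\le M),\qquad\Delta_{M+1}=0.
\]
They are nonincreasing in $j$. Put $\pi_j=\Delta_{j+1}^2/d$ for $1\le j<M$, and $\pi_j=0$ otherwise. Since $\Delta_{j+1}^2=\Delta_j/\omega$ for $1\le j<M$ and $T'=d\omega^{2-2^{1-M}}$, we have
\begin{equation}\label{eq:balance}
\pi_j\le\Delta_j/R\quad\text{for all }j,\qquad\qquad T'\Delta_M=R .
\end{equation}

An action of level $j$ produces the observation
\[
\big(1-\Delta_j,\ j,\ y_j(\gamma),\ \xi\big),
\]
where $y_{M+1}\equiv0$ and the first entry is the reward. The signal $\xi$ equals $\gamma$ if a fresh uniform variable in $[0,1]$ is below $\pi_j$, and is blank otherwise. The unique optimal action is $\gamma$.

The model class consists of the predictors $\Alg$ of all secrets. It has at most $K^{(M+1)(M+2)}$ members. Each prior has $K^M$ environments.

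\emph{Step 2: Assumption~\ref{ass}(ii) holds.}
Take $\gamma\ne\gamma'$ in $\Gamma$ and put $i=\lambda(\gamma',\gamma)\in\{1,\dots,M\}$. The two rewards at $a'=\gamma'$ differ by $\Delta_i$. Let $b\in\Gamma$ and $j=\lambda(b,\gamma)\ge1$.

If $j<i$, then $b$ also has level $j$ under $\gamma'$, and $y_j(\gamma)=y_j(\gamma')$. The observation laws differ only in $\xi$, so $h^2=\pi_j\ge\Delta_i^2/d$.

If $j\ge i$, then either $b$ has different levels under $\gamma$ and $\gamma'$, or both levels equal $i$. In the latter case the third entries differ. Either way $h^2=1\ge\Delta_i^2/d$.

So the squared reward difference is at most $d\,h^2$ for every pair and every $b\in\Gamma$. Jensen's inequality gives the assumption.

\emph{Step 3: each round uncovers at most one coordinate.}
Consider a \emph{censored} version of pre-training. In round $m$, it answers an action $a\ne\gamma$ as though its level were $\min\{\lambda(a,\gamma),m-1\}$. It answers $a=\gamma$ correctly and supplies the correct labels. By induction, the censored data from rounds $1,\dots,m$ are determined by $y_0,\dots,y_{m-1}$, the sampled environments, and the random seeds.

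Run the true and censored versions with the same randomness. They agree unless, in some round $m$ of the censored version, an action $a\ne\gamma$ has level at least $m$. Call such an action a \emph{surprise}.

Fix a censored sequence in round $m$, with environment $\gamma$. Condition on the maps $y_0,\dots,y_{m-2}$, the environments of earlier rounds, all seeds, the point $\gamma$, and the value $y_{m-1}(\gamma)$. This determines all actions of the sequence.

Under this conditioning, $u_{m-1}$ is still uniform outside the span of $u_0,\dots,u_{m-2}$. For $m\ge2$, this holds because the environments depend on the secret only through $y_0$, and the uniform offset $c_{m-1}$ makes $y_{m-1}(\gamma)$ uninformative. For $m=1$, we have $y_0(\gamma)=0$, and the uniform offset $c_0$ makes $\gamma$ independent of $u_0$.

A surprise requires that $v=a-\gamma$ is a nonzero vector in $W=\bigcap_{i\le m-2}\ker u_i$ with $u_{m-1}(v)=0$. The restriction of $u_{m-1}$ to $W$ is a uniformly random nonzero functional. With $w=\dim W$, it vanishes at $v$ with probability $(K^{w-1}-1)/(K^w-1)\le1/K$. By a union bound, the true and censored versions output the same policy with probability at least $1-MnT/K$.

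\emph{Step 4: the last coordinate is costly.}
Run the policy from censored pre-training in a true test environment $\gamma$. Condition on the censored data, the policy's seed, the maps $y_0,\dots,y_{M-1}$ and $u_M$, and the values $y_0(\gamma),\dots,y_M(\gamma)$. The censored data do not involve $c_M$. Hence $\gamma$ is conditionally uniform on the line
\[
\{a:\ y_i(a)=y_i(\gamma)\text{ for all }i<M\},
\]
which has $K$ points.

Consider an auxiliary run that answers each action $a$ as though its level were $\min\{\lambda(a,\gamma),M\}$, always with a blank signal. The conditioning determines its actions $a_1,\dots,a_{T'}$ and their reported levels $j_1,\dots,j_{T'}$. By \eqref{eq:balance}, $\sum_{t\le T'}\Delta_{j_t}\ge R$. Let $t^\circ$ be the first time at which $\sum_{t\le t^\circ}\Delta_{j_t}\ge R/2$.

The point $\gamma$ is among $a_1,\dots,a_{T'}$ with probability at most $T/K$. By \eqref{eq:balance}, the probability that the uniform variable at some time $t<t^\circ$ falls below $\pi_{j_t}$ is at most
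\[
\sum_{t<t^\circ}\pi_{j_t}\le\frac1R\sum_{t<t^\circ}\Delta_{j_t}<\frac12 .
\]
If neither event occurs, the true run plays $a_1,\dots,a_{t^\circ}$ and loses at least $R/2$.

Combining this with Step 3, the actual learner loses at least $R/2$ with probability at least $\frac12-(Mn+1)T/K\ge\frac14$. Its expected regret is at least $R/8$.

\emph{Step 5: several contexts.}
Let the context be uniform on $\{1,\dots,J\}$. Attach to each context an independent copy of the construction with $T'=\lfloor T/J\rfloor\ge\max\{d,T/(2J)\}$. Each copy has its own secret and its own point $\gamma$. Step 2 applies at each context. There are $K^{JM}$ environments per prior and at most $K^{J(M+1)(M+2)}$ priors. This gives the stated bounds on $\I$ and $N$.

Fix a context $x$. Every median of a binomial law is at least the integer part of its mean \citep{kaas1980}. So $x$ occurs at least $T'$ times in the test sequence with probability at least $1/2$.

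Condition on any such sequence of test contexts. By simulating the other $J-1$ copies and the training contexts internally, we turn the learner into an $M$-round learner for copy $x$ alone. Its first $T'$ visits to $x$ therefore cost at least $R/8$ in expectation. Summing over $x$ gives
\[
\E\,\Reg\ge\frac J{16}\,d^{1-\alpha_M}\Big(\frac T{2J}\Big)^{\alpha_M}\ge\frac1{32}(dJ)^{1-\alpha_M}T^{\alpha_M}.
\]
This holds on average over the secrets, and hence for some choice of them. \qed

\subsection{Proof of Proposition \ref{prop:lower}(b)}

Use no contexts, $2T$ actions, and environments $0,\dots,J$. Each environment $i\ge1$ has mass $1/(2Mn)$, and environment $0$ has the rest. The secret consists of independent uniform actions $\sigma_0,\dots,\sigma_J$. In environment $i$, the reward is $\mathbf 1\{a=\sigma_i\}$, and the observation also reveals $i$. Distinct environments have $h^2=1$ under every action, so $d=1$ is valid. We give $\sigma_0$ a fixed known value, which leaves $(2T)^J$ priors, and take their predictors as the model class.

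An environment $i\ge1$ is absent from pre-training with probability at least $1/2$. In that case $\sigma_i$ is independent of the learned policy. Consider the $T$ actions the policy takes in environment $i$ when all its rewards are zero. They miss $\sigma_i$ with probability at least $1/2$, and then the regret is $T$. The expected Bayesian regret is therefore at least $\frac J{2Mn}\cdot\frac12\cdot\frac T2$. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

The upper bound follows from Proposition~\ref{prop:upper} with $\eps_{\rm app}=\eps_{\rm opt}=0$, together with $\Reg\le T$.

For the lower bound, first apply Proposition~\ref{prop:lower}(a) with $J=\lfloor\I/(M\Lambda)\rfloor\ge\I/(2M\Lambda)$. This family is admissible because $(M+1)(M+2)\le6M^2$. Since $1-\alpha_M\le1/2$, we obtain
\[
\mathfrak R\ge\frac{(d\I)^{1-\alpha_M}T^{\alpha_M}}{32\sqrt{2M\Lambda}}.
\]
Next apply Proposition~\ref{prop:lower}(b) with $J=\min\{Mn,\lfloor\log N/\log(2T)\rfloor\}\ge1$. This family is admissible because $\log(J+1)\le\Lambda\le\I$. We obtain
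\[
\mathfrak R\ge\frac{T\min\{1,\log N/n\}}{16M\Lambda}.
\]
Averaging the two inequalities gives $\mathfrak R\ge V/(100M\Lambda)$. \qed

\end{document}
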